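# Minimum-cardinality edge additions in random polarized groups: A cascade of integrality gap peaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum-cardinality edge addition problem (MinCEAP) asks for the fewest new edges that bring every vertex of a group within distance $D$ of the rest of a network. Experiments on random groups show a linear relaxation gap that rises and then falls with the density. We ask whether this happens only once, and show that it does not. The group is a random graph with $n$ vertices and average degree $d$, in which a random fraction $\beta$ of the vertices have an outside neighbor. We fix $D\ge2$, let $n\to\infty$, and then let $\beta\to0$ and $d\to\infty$. Put $K=d^{D-1}$ and suppose that $\beta K/\ln K\to x<\infty$. For $x<1$, the ratio between the optimum and its covering relaxation is asymptotic to $(1-x)\ln K$. For $x>1$ it tends to one, except possibly when $x=k/(k-1)$ for an integer $k$. For every $k\ge11$ there is such an exceptional density, at which the ratio exceeds one by an amount asymptotic to $1/k$ for large $k$. The number of peaks therefore grows without bound as $\beta\to0$. For a suitable tolerance, the greedy solution and the root bound suffice between the peaks, while branch-and-bound without cuts needs exponentially many nodes at the peaks.

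*Keywords:* polarization; edge addition; random graphs; integrality gap; branch-and-bound

## 1. Motivation

In a polarized network, many members of a group are far from anyone who holds another view. Interian et al. (2021) proposed to remedy this by adding as few edges as possible. They introduced MinCEAP, proved its decision version NP-complete, and compared three integer programming formulations. Their random instances with $D=2$ show a striking pattern (Table 4 and Fig. 6 of that paper). The linear relaxation is tight for the sparsest groups, its absolute gap is largest at five or six edges per vertex, and the gap then shrinks. The running times behave similarly.

This suggests one difficult range of densities, beyond which the relaxation steadily improves. We ask whether that is true for large, strongly polarized groups. Where is the gap largest, how large is it, and does it peak only once?

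The worst-case approximability of edge addition problems was studied by Demaine and Zadimoghaddam (2010) and by Bilò et al. (2012). For random instances, Takabe and Hukushima (2016) analyzed linear relaxations of vertex cover and hitting set by methods of statistical mechanics. Lucibello and Ricci-Tersenghi (2014) applied such methods to set packing.

The closest rigorous work is that of Arpino et al. (2024), on covering problems with $n$ sets and independent incidences. They determined the integrality gap up to constant factors. It is bounded when the mean set size is $O(\log n)$ and unbounded when that size is much larger. Our Theorem 3.1 uses the same combination of first moment and greedy arguments to obtain the leading constant for balls in a random graph. The further peaks that we find lie in their bounded regime, where estimates up to constant factors cannot detect them.

A staircase like that of our Theorem 3.2 is known for the chromatic number of very dense random graphs (Surya and Warnke, 2023). That paper also describes the idea of packing the largest available sets and finishing with sets one element smaller, which underlies our Lemma 3.3.

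In this paper, we show that the ratio between the optimum and the relaxation reaches about $\ln(1/\beta)$, falls to one, and then rises and falls again many times. The limits are taken in the order given in the abstract. The reason for the later peaks is as follows. As the group gets denser, the vertices that still need help become scarce, and the number of them that one new edge can typically serve decreases in integer steps. At the step from $k$ to $k-1$, MinCEAP becomes a matching problem in a sparse $k$-uniform hypergraph. For $k\ge11$, we show that this hypergraph can have a much better fractional matching than any integer one.

The next section describes the instances and their structure. The gaps are determined in Section 3. Section 4 treats branch-and-bound, the third formulation of Interian et al., and the model of Arpino et al. Section 5 concludes the paper.

## 2. Problem formulation and random instances

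### 2.1. Basic assumptions

The problem is the following.

**Minimum-cardinality edge addition problem (MinCEAP)**
*Instance:* A graph with vertex set $V$, a proper subset $A\subset V$, and an integer $D$.
*Goal:* Add the fewest edges so that each vertex of $A$ is within distance $D$ of $V\setminus A$.

We fix $D\ge2$ and write $r=D-1$ and $n=|A|$. Let $G$ be the graph induced by $A$. A vertex of $A$ is a *border* vertex if it has a neighbor outside $A$. It is *deep* if no border vertex lies within distance $r$ of it in $G$. Let $U$ be the set of deep vertices and $N=|U|$.

A vertex $v\in A$ *covers* the set $C(v)$ of deep vertices within distance $r$ of it. A set is *coverable* if it is contained in some $C(v)$.

Some optimal solution uses only edges between $A$ and $V\setminus A$ (Interian et al., 2021, Lemma 2.1 and Section 3.1). Hence the optimal value is

$$
\mathrm{OPT}=\min\Big\{\sum_{v\in A}y_v:\ \sum_{v:\,u\in C(v)}y_v\ge1\ \ \forall u\in U,\quad y\in\{0,1\}^A\Big\}.\tag{1}
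$$

Let $\mathrm{LP}$ be the value of the linear relaxation of (1). Eliminating the auxiliary variables shows that this is the bound given by the second formulation of Interian et al. For $D=2$ it is also the bound given by their third formulation. We call $\mathrm{OPT}/\mathrm{LP}$ the *gap*.

The greedy algorithm repeatedly picks a vertex covering the most uncovered deep vertices. Its value is denoted by $\mathrm{GR}$.

### 2.2. Approach

Each pair of vertices of $A$ is an edge of $G$ with probability $p=d/n$, and each vertex is a border vertex with probability $\beta$, all independently. Interian et al. do not specify how their random groups are attached to the outside, so the second assumption is ours. Small $\beta$ means strong polarization.

We let $d=d(\beta)\to\infty$ as $\beta\to0$ and define

$$
K=d^{\,r},\qquad x=\lim_{\beta\to0}\frac{\beta K}{\ln K},\qquad \mu=Ke^{-\beta K},\qquad \lambda_j=\frac{K\mu^{j-1}}{(j-1)!}.
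$$

Throughout, the limit $x$ is assumed to exist and be finite. Informally, $K$ is the size of a ball of radius $r$, $\mu$ is the mean size of $C(v)$, and $\lambda_j$ is the mean number of coverable $j$-sets containing a given deep vertex. Note that

$$
\mu=K^{1-x+o(1)},\qquad \lambda_j=K^{1-(j-1)(x-1)+o(1)}.\tag{2}
$$

A statement holds *w.h.p.* if, for every sufficiently small fixed $\beta$, its probability tends to one as $n\to\infty$. Estimates are understood for $n$ large in terms of $\beta$. The symbol $o(1)$ denotes a quantity that does not depend on $n$ and tends to zero with $\beta$. Implicit constants depend on neither $n$ nor $\beta$.

We use Chernoff's bounds and Harris's inequality, which says that an increasing and a decreasing event in a product space are nonpositively correlated (Janson et al., 2000).

We also use local convergence (van der Hofstad, 2024, Chapter 2). For fixed $d$ and $\beta$, the neighborhoods of finitely many given vertices converge to independent Poisson($d$) branching processes with independent border marks. Call $f(v)$ *local* if it is determined by the marked ball of some fixed radius around $v$ and is bounded by a polynomial in the size of that ball. Ball sizes have bounded moments, so $n^{-1}\sum_vf(v)$ converges in $L^1$ to the mean of $f$ on the branching process. To estimate such a sum w.h.p., it therefore suffices to estimate its expectation. It also suffices to estimate a conditional expectation on an event of probability tending to one.

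### 2.3. Structure of the instances

Let $W\supseteq U$ be the set of vertices with no border vertex within distance $r-1$. Let $\mathcal F$ record the border marks and the status of all pairs not contained in $W$.

**Lemma 2.1.** *The probability that a given vertex is deep tends to a limit $q=(1+o(1))\mu/K$. W.h.p.,*

$$
N=(1+o(1))\,\mu n/K,\qquad |W|=(1-o(1))\,n.\tag{3}
$$

*Moreover, $\mathcal F$ determines $W$ and $U$. Given $\mathcal F$, the pairs inside $W$ are edges independently with probability $p$.*

*Proof.* Let $e^{-a_j}$ be the probability that the branching process has no border vertex in generations $0,\dots,j$. Then $a_0=-\ln(1-\beta)$ and $a_j=a_0+d(1-e^{-a_{j-1}})$. Since $\beta d^{r-1}=O(\ln d/d)$, induction gives $a_j=\beta d^j(1+O(\ln d/d))$ for $j\le r$. Thus $a_{r-1}=o(1)$ and $a_r=\beta K+o(1)$. The estimates follow by local convergence.

A breadth-first search from the border determines $W$ without examining a pair inside $W$. The set $U$ consists of the vertices of $W$ with no neighbor in $A\setminus W$. □

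Whenever we condition on $\mathcal F$, we assume (3). The next lemma shows that certain configurations are rare.

**Lemma 2.2.** *Fix $j$ and $\ell$. W.h.p., $O(nd^\ell q^j)$ deep vertices lie in a subtree of $G$ with at most $\ell$ edges and at least $j$ deep vertices. For $\ell=rj$, this bound is $O(\lambda_jN)$. If the subtree must also contain a border vertex, the bound is multiplied by $\beta$.*

*Proof.* Fix a $j$-set $S\subseteq A$. There are $O(n^{i+1-j})$ possible trees with $i$ edges that contain $S$. Hence $S$ lies in a subtree with at most $\ell$ edges with probability $O(d^\ell n^{1-j})$. Requiring a border vertex multiplies this bound by $O(\beta)$.

These events are increasing in the edges and marks. The event $S\subseteq U$ is decreasing, and its probability tends to $q^j$. Harris's inequality and a sum over $S$ bound the expected number of vertices in question. The property being counted is local, so the bound holds w.h.p. Finally, $nK^jq^j=O(n\mu^j)=O(\lambda_jN)$. □

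A coverable $j$-set lies in a tree with at most $rj$ edges. Consequently, w.h.p.,

$$
\Big|\bigcup_{v:\,|C(v)|\ge j}C(v)\Big|=O(\lambda_jN).\tag{4}
$$

In the opposite direction, coverable $k$-sets are abundant when $\lambda_k$ is large.

**Lemma 2.3.** *Fix $k\ge1$ and $\varepsilon>0$, and suppose that $\mu\to0$ and $\lambda_k\to\infty$. W.h.p., every $S\subseteq U$ is covered greedily by at most $|S|/k+\varepsilon N$ vertices.*

*Proof.* It suffices to show that every $S\subseteq U$ with $|S|\ge\varepsilon N$ contains a coverable $k$-set. Greedy then covers at least $k$ new vertices per step until fewer than $\varepsilon N$ remain.

Condition on $\mathcal F$. Choose disjoint subsets $R_0$ and $R_{i,j}$ of $W\setminus U$, for $1\le i\le k$ and $1\le j\le r-1$, each of size $\Theta(n)$. Fix $S$, and choose disjoint subsets $T_{1,0},\dots,T_{k,0}$ of $S$, each of size $\lfloor\varepsilon N/k\rfloor$.

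Suppose that $j\le r$ and that $T_{i,j-1}$ has been constructed with size $\Theta(d^{j-1}N)$. Then $p|T_{i,j-1}|=O(\mu)=o(1)$. A vertex whose pairs to $T_{i,j-1}$ are still unexamined therefore has a neighbor there with probability $\Omega(d^jN/n)$.

For $j\le r-1$, Chernoff's bound gives a set $T_{i,j}\subseteq R_{i,j}$ of such neighbors, of size $\Theta(d^jN)$, except with probability $e^{-\Omega(dN)}$. For $j=r$, each vertex of $R_0$ independently has neighbors in all the sets $T_{1,r-1},\dots,T_{k,r-1}$ with probability $\Omega(\mu^k)$. Any such vertex covers $k$ elements of $S$.

Since $n\mu^k=\Theta(\lambda_kN)$, the probability of failure is at most

$$
kr\,e^{-\Omega(dN)}+e^{-\Omega(\lambda_kN)}\le3^{-N}.
$$

There are at most $2^N$ choices of $S$, which completes the proof. □

## 3. Integrality gaps

### 3.1. The main peak

We begin with the densities at which a typical vertex covers many deep vertices.

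**Theorem 3.1.** *If $0\le x<1$, then w.h.p. $\mathrm{LP}=(1+o(1))n/K$, and both $\mathrm{OPT}$ and $\mathrm{GR}$ equal $(1-x+o(1))\,n\ln K/K$.*

*Proof.* Fix $\varepsilon\in(0,1)$. By Chernoff's bound, generation $r$ of the branching process has fewer than $(1-\varepsilon)^rK$ vertices with probability at most $re^{-\varepsilon^2d/2}=o(1/K)$. Set $y_v=1$ if the ball of radius $r$ around $v$ has fewer than $(1-\varepsilon)^rK$ vertices. Set $y_v=(1-\varepsilon)^{-r}/K$ otherwise. This vector is feasible and $\varepsilon$ is arbitrary, so w.h.p.

$$
\mathrm{LP}\le(1+o(1))\,n/K.\tag{5}
$$

Each greedy step covers at least a fraction $1/\mathrm{LP}$ of the uncovered vertices (Lovász, 1975). After $\lceil\mathrm{LP}\ln\mu\rceil$ steps, at most $N/\mu$ remain. Hence

$$
\mathrm{OPT}\le\mathrm{GR}\le\mathrm{LP}\ln\mu+(1+o(1))\,n/K.\tag{6}
$$

We now show that w.h.p. no set $X$ of size $t=\lfloor(1-\varepsilon)n\ln\mu/K\rfloor$ covers $U$. The number of such sets is $e^{O(t\ln d)}$. Choose $\eta\in(0,1)$ with $(1+\eta)^r(1-\varepsilon)<1-\varepsilon/2$, and put $b_j=((1+\eta)d)^jt$.

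Run a breadth-first search from $X$. If layer $j-1$ has at most $b_{j-1}$ vertices, then at most $nb_{j-1}$ unexamined pairs leave it. Layer $j$ then exceeds $b_j$ with probability at most $e^{-\eta^2dt/3}$. By a union bound, w.h.p. every $X$ has at most $b=(1+\eta)^rd^{r-1}t$ vertices within distance $r-1$. Call a set $X$ with this property *small*.

Next, condition on $\mathcal F$ and fix $X$. Give each $u\in U\setminus X$ its own sequence of independent coins with success probability $p$. Run the search to depth $r$. Whenever it tests a pair $wu$ with $w\in W$ and $u\in U$ still undiscovered, use the next coin of $u$. No pair is tested twice, and $u$ has no neighbor outside $W$.

If $X$ is small and the first $\lfloor b\rfloor$ coins of $u$ fail, then $u$ is not covered. We have $(1-p)^b\ge\mu^{-1+\varepsilon/2}$ and $N-t\ge\mu n/(2K)$. Thus $X$ is small and covers $U$ with probability at most

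$$
\exp\big(-(N-t)(1-p)^b\big)\le\exp\big(-\mu^{\varepsilon/2}n/(2K)\big).
$$

By (2), $\mu^{\varepsilon/2}$ is at least a positive power of $K$, whereas $t\ln d=O(n\ln^2K/K)$. A union bound over $X$ gives $\mathrm{OPT}\ge(1-o(1))n\ln\mu/K$. Together with (2), (5), and (6), this proves all three estimates. □

In particular, the gap is $(1+o(1))\ln(1/\beta)$ when $K=1/\beta$.

### 3.2. Plateaus

For $x>1$, the number of deep vertices served per added edge forms a staircase.

**Theorem 3.2.** *Fix $k\ge1$ and suppose that $\lambda_k\to\infty$ and $\lambda_{k+1}\to0$. This holds if $(k+1)/k<x<k/(k-1)$, where the upper limit is infinite for $k=1$. Then w.h.p. $\mathrm{LP}$, $\mathrm{OPT}$, and $\mathrm{GR}$ all equal $(1+o(1))N/k$.*

*Proof.* The sufficient condition follows from (2). Let $U'$ be the set of deep vertices that belong to no $C(v)$ of size greater than $k$. By (4), $|U'|=N-o(N)$. Weights $1/k$ on $U'$ are feasible for the dual of the relaxation, so $\mathrm{LP}\ge(1-o(1))N/k$. Since $\mu=k\lambda_{k+1}/\lambda_k\to0$, Lemma 2.3 gives $\mathrm{GR}\le(1+o(1))N/k$. □

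### 3.3. Critical densities

In this subsection, $k\ge2$ is fixed and $\lambda_k\to\lambda\in(0,\infty)$. Then $x=k/(k-1)$, $\mu\to0$, $\lambda_{k-1}\to\infty$, and $\lambda_j\to0$ for $j>k$.

Let $H$ be the hypergraph on $U$ whose hyperedges are the coverable $k$-sets. Denote its matching number by $\nu$ and its fractional matching number by $\nu^*$.

**Lemma 3.3.** *W.h.p.,*

$$
\mathrm{OPT}=\frac{N-\nu}{k-1}+o(N),\qquad \mathrm{LP}=\frac{N-\nu^*}{k-1}+o(N).
$$

*Proof.* Define $U'$ as in Theorem 3.2, so that again $|U'|=N-o(N)$. Take an optimal cover and assign each vertex of $U'$ to a chosen vertex that covers it. Each chosen vertex receives at most $k$ vertices, and the classes of size $k$ form a matching. Hence $|U'|\le(k-1)\mathrm{OPT}+\nu$.

By duality, there is $z\in[0,1]^U$ with total weight $\nu^*$ and weight at least one on each hyperedge. The weights $(1-z_u)/(k-1)$ on $U'$ sum to at most one on every $C(v)$. Hence $|U'|\le(k-1)\mathrm{LP}+\nu^*$.

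For the upper bounds, take a fractional matching of total weight $m$. Put the weight of each hyperedge on a vertex that covers it. Let $\rho_u\in[0,1]$ be one minus the total weight of the hyperedges containing $u$, so that $\sum_u\rho_u=N-km$.

For $\tau\in(0,1)$, Lemma 2.3 covers the set $S_\tau=\{u:\rho_u>\tau\}$ with at most $|S_\tau|/(k-1)+o(N)$ vertices. The average of these covers over $\tau$ gives each $u$ coverage at least $\rho_u$. The total cost is at most

$$
m+\frac{N-km}{k-1}+o(N)=\frac{N-m}{k-1}+o(N).
$$

If the matching is integral, all the sets $S_\tau$ coincide, and a single cover gives an integral solution. □

A *spider* is a union of $k$ paths of length $r$ in $G[W]$ that start at a common vertex, are otherwise disjoint, and end in $U$. The $k$ ends are its *feet*. They form a hyperedge of $H$. We first use spiders to bound $\nu$ from above. For $0<s<1$, let

$$
\varphi(s)=-s-(1-s)\ln(1-s)+\frac sk\ln\frac{e\lambda}{s}.
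$$

**Lemma 3.4.** *If $\varphi(s)<0$, then w.h.p. $\nu\le(s+o(1))N/k$.*

*Proof.* Call a deep vertex *exceptional* if it lies in a subtree of $G$ of one of the following types:

1. at most $kr-1$ edges and at least $k$ deep vertices;
2. at most $kr+r-1$ edges, at least $k$ deep vertices, and a border vertex;
3. at most $2kr$ edges and at least $2k$ deep vertices.

By Lemma 2.2, the three counts are $O(N/d)$, $O(\beta d^{r-1}N)$, and $O(\lambda_{2k}N)$. Each is $o(N)$.

From a maximum matching, discard the $o(N)$ hyperedges that contain exceptional vertices. Join each remaining hyperedge to a covering vertex along a shortest-path tree. Since type 1 is excluded, this tree has exactly $kr$ edges and consists of $k$ paths of length $r$ sharing only their first vertex. Since type 2 is excluded, it lies in $W$. Since type 3 is excluded, the trees of different hyperedges are disjoint. We thus obtain $\nu-o(N)$ vertex-disjoint spiders.

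Given $\mathcal F$, the expected number of families of $t=\lceil sN/k\rceil$ vertex-disjoint spiders is at most

$$
\frac{N!}{(N-kt)!\;t!\;(k!)^t}\,\big(n^{1+k(r-1)}p^{kr}\big)^t.\tag{7}
$$

By (3),

$$
n^{1+k(r-1)}p^{kr}=K^kn^{1-k}=(\lambda+o(1))(k-1)!\,N^{1-k}.
$$

Stirling's formula now bounds (7) by $\exp((\varphi(s)+o(1))N)$, which tends to zero as $n\to\infty$. □

Fractional matchings can do better because the degrees of $H$ are nearly equal when $\lambda$ is large.

**Lemma 3.5.** *Let $\theta=\sqrt{k\lambda}/2$. W.h.p.,*

$$
\nu^*\ge\Big(\frac{\lambda-\theta}{\lambda+\theta}-o(1)\Big)\frac Nk.
$$

*Proof.* Condition on $\mathcal F$. For $u\in U$, let $\delta(u)$ be the number of spiders with foot $u$. Then

$$
\mathbb E\,\delta(u)=(1+o(1))\frac{N^{k-1}}{(k-1)!}K^kn^{1-k}=\lambda+o(1).
$$

To bound $\mathbb E[\delta(u)(\delta(u)-1)]$, consider ordered pairs of distinct spiders with foot $u$. Pairs that meet only in $u$ contribute at most $(\mathbb E\,\delta(u))^2$. Pairs whose union contains a cycle contribute a term that vanishes as $n\to\infty$, because the union has at least as many edges as vertices and $u$ is fixed.

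In the remaining cases, the union is a tree and the intersection is a subtree with $h\ge1$ edges. If there are $i$ common feet, the contribution is $O(d^{2kr-h}q^{2k-i-1})$.

- If $i=1$, this is $O(\lambda_k^2/d)=o(1)$.
- If $i\ge2$, the intersection contains the paths between the common feet, so $h\ge ir$. The spiders are distinct, so $i\le k-1$. The contribution is then $O(\lambda_{2k-i})=o(1)$.

It follows that $\mathbb E(\delta(u)-\lambda)^2\le\lambda+o(1)$. These quantities are local, so w.h.p.

$$
\sum_{u\in U}\delta(u)=(\lambda+o(1))N,\qquad \sum_{u\in U}(\delta(u)-\lambda)^2\le(\lambda+o(1))N.
$$

Give each spider weight $1/(\lambda+\theta)$. Then visit the deep vertices in turn, and lower the weights of the spiders with that foot until their sum is at most one. The weight lost at $u$ is at most

$$
\frac{\max\{0,\delta(u)-\lambda-\theta\}}{\lambda+\theta}\le\frac{(\delta(u)-\lambda)^2}{4\theta(\lambda+\theta)}.
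$$

What remains is a fractional matching of $H$ with weight at least

$$
\frac{N}{\lambda+\theta}\Big(\frac\lambda k-\frac{\lambda}{4\theta}-o(1)\Big).
$$

The claim follows because $k\lambda/(4\theta)=\theta$. □

The three lemmas give the further peaks.

**Theorem 3.6.** *There are constants $g_k>1$, for $k\ge11$, with $k(g_k-1)\to1$ as $k\to\infty$, such that the following holds. Fix $k\ge2$ and suppose that $\lambda_k\to\lambda\in(0,\infty)$. Then w.h.p.:*

*(a) $\mathrm{OPT}/\mathrm{LP}\le k/(k-1)+o(1)$;*

*(b) if $k=2$, then $\mathrm{OPT}/\mathrm{LP}=1+o(1)$;*

*(c) if $k\ge11$ and $\lambda=k^3$, then $\mathrm{OPT}/\mathrm{LP}\ge g_k-o(1)$.*

*Proof.* Part (a) follows from Lemma 3.3, since $0\le\nu\le\nu^*\le N/k$.

For (b), $H$ is a graph. It has an optimal fractional matching whose nonintegral edges have weight $1/2$ and form vertex-disjoint odd cycles (Balinski, 1965). Thus $\nu^*-\nu$ is at most half the number of these cycles. Fix $L$. At most $N/L$ of the cycles are longer than $L$.

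A cycle of length $j$, with $3\le j\le L$, yields a closed walk in $G$ of length at most $2rj$ through $j$ deep vertices. By local convergence, the fraction of vertices on such walks whose edges contain a cycle of $G$ vanishes as $n\to\infty$. Any other such walk traverses each of its edges at least twice, so it spans a tree with at most $rj$ edges. By Lemma 2.2, these trees contain $O(\lambda_jN)=o(N)$ deep vertices. As $L$ is arbitrary, $\nu^*-\nu=o(N)$, and Lemma 3.3 gives (b).

For (c), take $\lambda=k^3$ and define

$$
\sigma_k=\frac{2k-1}{2k+1},\qquad s_k=\inf\{s\in(0,1):\varphi(s)<0\},\qquad g_k=\frac{k-s_k}{k-\sigma_k}.
$$

Here $\theta=k^2/2$, so Lemma 3.5 gives $\nu^*\ge(\sigma_k-o(1))N/k$. Lemma 3.4 gives $\nu\le(s_k+o(1))N/k$. By Lemma 3.3, the gap is at least $g_k-o(1)$.

It remains to check the constants. We have

$$
\varphi(0.91)<-0.693+\frac{0.91}{k}\ln\frac{ek^3}{0.91}.
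$$

The last term is below $0.686$ at $k=11$ and decreases with $k$. For $k\ge11$, therefore, $s_k\le0.91<21/23\le\sigma_k$, and so $g_k>1$. For each fixed $s$, $\varphi(s)$ tends to $-s-(1-s)\ln(1-s)<0$ as $k\to\infty$. Hence $s_k\to0$. Since $\sigma_k\to1$, we get $k(g_k-1)\to1$. □

Table 1 collects the results of this section.

**Table 1.** The gap, up to a factor $1+o(1)$

| Density | Gap |
|---|---|
| $0\le x<1$ | $(1-x)\ln K$ |
| $x>1$, not of the form $k/(k-1)$ | $1$ |
| $\lambda_k\to k^3$ with $k\ge11$ (so $x=k/(k-1)$) | between $g_k$ and $k/(k-1)$ |
| $\lambda_2\to\lambda\in(0,\infty)$ (so $x=2$) | $1$ |

## 4. Consequences for integer programming

### 4.1. Branch-and-bound

An *$\varepsilon$-tree* for (1) is a binary tree in which each inner node branches on $y_v=0$ or $y_v=1$ for some $v$. At each leaf, the relaxation must be infeasible or have value at least $\mathrm{OPT}/(1+\varepsilon)$. Branch-and-bound with relative tolerance $\varepsilon$ and no cuts builds such a tree, whatever its branching rule and primal heuristics. The counting argument below is of the kind introduced by Jeroslow (1974).

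**Theorem 4.1.** *For all $D\ge2$ and $M\ge1$ there is $\varepsilon>0$ with the following property. For every sufficiently small $\beta$, there are average degrees $d_0<d_1<\dots<d_{2M}$ and $c>0$ such that, with probability tending to one as $n\to\infty$:*

*(a) at $d_0,d_2,\dots,d_{2M}$, we have $\mathrm{GR}\le(1+\varepsilon)\mathrm{LP}$, so no branching is needed;*

*(b) at $d_1,d_3,\dots,d_{2M-1}$, we have $\mathrm{OPT}\ge(1+2\varepsilon)\mathrm{LP}$, and every $\varepsilon$-tree has at least $2^{cn}$ leaves.*

*Proof.* For $10\le k\le M+10$, take $K=(1+\frac1{k-1/2})\beta^{-1}\ln(1/\beta)$. Then $x=1+\frac1{k-1/2}$, and Theorem 3.2 applies.

For $11\le k\le M+10$, take $K>1/\beta$ with $\lambda_k=k^3$. Such a value exists for small $\beta$, since $\lambda_k$ is large at $K=1/\beta$ and tends to zero as $K\to\infty$. It satisfies $(k-1)\beta K=k\ln K+O(1)$, and hence $K=(1+\frac1{k-1}+o(1))\beta^{-1}\ln(1/\beta)$.

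The two families of densities interlace. Let $1+3\varepsilon$ be the least of $g_{11},\dots,g_{M+10}$. Theorems 3.2 and 3.6 give (a) and the first claim of (b).

Now fix $\beta$ and one of the densities in (b). By Lemma 3.3, $\mathrm{LP}$ is linear in $n$, so w.h.p. $\mathrm{OPT}/(1+\varepsilon)\ge\mathrm{LP}+\gamma n$ for some constant $\gamma>0$. By local convergence, $n^{-1}\sum_v|C(v)|^2$ is w.h.p. bounded by a constant. The Cauchy–Schwarz inequality then gives $c\in(0,\gamma/2)$ such that any set of at most $cn$ vertices covers at most $\gamma n/2$ deep vertices.

Call a branching *free* if both children are feasible. At any other branching of a feasible node, $v$ is the only vertex not fixed to zero that covers some deep vertex. The constraint $y_v=1$ is then already implied. Thus the feasible region at a feasible leaf is defined by the free branchings above it.

Suppose that there are at most $cn$ of these, fixing a set $S_0$ to zero and a set $S_1$ to one. Impose these values on an optimal solution of the root relaxation. For each deep vertex covered by $S_0$, raise to one the variable of a covering vertex outside $S_0$. Such a vertex exists because the leaf is feasible. The resulting solution is feasible at the leaf and costs at most

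$$
\mathrm{LP}+cn+\gamma n/2<\mathrm{OPT}/(1+\varepsilon),
$$

which is a contradiction.

Finally, descend from the root, tossing a fair coin at free branchings and taking the feasible child otherwise. Each leaf is reached with probability at most $2^{-cn}$, so there are at least $2^{cn}$ leaves. □

### 4.2. The third formulation

The third formulation of Interian et al. was the fastest in their experiments. It has variables $z_{uj}$, for $u\in A$ and $1\le j\le D$, with constraints

$$
\sum_{j=1}^Dz_{uj}=1,\qquad z_{uj}\le\sum_{w\text{ adjacent to }u}z_{w,j-1}\quad(j\ge2).
$$

In addition, $z_{u1}=1$ at border vertices and $z_{u1}=y_u$ elsewhere. Also, $z_{uj}=0$ if $j$ exceeds the original distance from $u$ to $V\setminus A$. For $D\ge3$, its relaxation is weak even on the plateaus, where that of (1) is asymptotically tight.

**Proposition 4.2.** *If $D\ge3$ and $x>1$, then w.h.p. the relaxation of the third formulation has value $O(\mathrm{OPT}/d)$.*

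*Proof.* Let $n_u$ be the number of nondeep neighbors of $u\in U$. Set $y_u=z_{u1}=1/\max\{1,n_u\}$ and $z_{u3}=1-y_u$.

Each nondeep vertex $w$ adjacent to $U$ is at distance exactly $D$ from $V\setminus A$. Let $z_{w2}$ be the largest $y_u$ among its deep neighbors, and set $z_{wD}=1-z_{w2}$. For every other vertex $w$, set $z_{wj}=1$, where $j$ is its distance from $V\setminus A$. All remaining variables are zero.

The constraint on $z_{u3}$ holds because either $n_u=0$ or the $n_u$ nondeep neighbors supply at least $1/n_u$ each. The constraints on the variables $z_{w2}$ just defined hold by construction. Every other positive $z_{wj}$ with $j\ge2$ is supported by the next vertex on a shortest path to $V\setminus A$.

Given $\mathcal F$, the $n_u$ are independent binomial variables with mean $(1-o(1))d$. The cost is therefore $O(N/d)$ w.h.p. On the other hand, (2) gives a fixed $j$ with $\lambda_j\to0$, and then (4) implies $\mathrm{OPT}=\Omega(N)$. □

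### 4.3. Random set covering

The peaks also occur in the model of Arpino et al. (2024). Their constant bound on the gap thus cannot be improved to $1+o(1)$, even when the mean set size tends to zero. In this subsection, all limits are taken as $n\to\infty$.

**Proposition 4.3.** *Fix $k\ge11$. Consider a set covering instance with $n$ sets and $N$ elements, in which each element belongs to each set independently with probability $p=n^{-1/2}$. Choose $N$ so that $np\,(Np)^{k-1}/(k-1)!\to k^3$. Then $Np\to0$, and $\mathrm{OPT}/\mathrm{LP}\ge g_k-o(1)$ with probability tending to one.*

*Proof.* Put $K=np$, $\mu=Np$, and $\lambda=k^3$. Then $\mu\to0$, $N$ is of order a positive power of $n$, and $n\mu^k=\Theta(N)$. With probability tending to one, every element lies in some set.

The expected number of elements in sets of size greater than $k$ is $O(n\mu^{k+1})=o(N)$. A fixed collection of at least $\varepsilon N$ elements has no $k-1$ in a common set with probability $e^{-\Omega(N/\mu)}$. By a union bound, every such collection has $k-1$ elements in a common set. The proof of Lemma 3.3 uses only these facts, so its conclusion holds here.

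Up to $o(N)$, the hypergraph $H$ may be replaced by the family of sets of size exactly $k$. The expected number of matchings of size $t$ in this family is at most (7) with $r=1$. Hence $\nu\le(s_k+o(1))N/k$ with probability tending to one.

The degree of an element in this family is binomial with mean $\lambda+o(1)$. The weighting in Lemma 3.5 therefore gives $\mathbb E\nu^*\ge(\sigma_k-o(1))N/k$. Resampling one set changes $\nu^*$ by at most one. It changes it only if the old or the new set has size $k$, which has probability $O(N/n)$. The Efron–Stein inequality (Steele, 1986) gives $\operatorname{Var}\nu^*=O(N)$, and Chebyshev's inequality completes the proof. □

## 5. Concluding remarks

In large random groups with few outside contacts, the difficulty of MinCEAP does not rise and fall only once with the density. After the main peak, the gap returns to one and then leaves it repeatedly, and the size of branch-and-bound trees changes with it. The $k$th critical peak has height $1+1/k$ to first order as $k$ grows.

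These results are asymptotic. They concern the ratio $\mathrm{OPT}/\mathrm{LP}$ rather than the absolute gap, and our proofs need extremely small values of $\beta$. We do not claim that the later peaks are visible in the instances of Interian et al. Theorem 4.1 does not cover cutting planes or presolve.

Two ranges remain open. We have shown that there is no peak for $k=2$ and that there is one for every $k\ge11$, but we have not decided the cases $3\le k\le10$. By Lemma 3.3, these depend on whether $\nu^*-\nu$ can be of order $N$. We have also not treated $x=1$, where the critical densities accumulate.
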